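# Tight Integrality Gaps for Chvátal-Gomory Rounding: Vertex Cover, Max-Cut and Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Talwar showed that the standard relaxations of vertex cover, max-cut and unique label cover keep almost all of their integrality gap for $n^\gamma$ rounds of Chvátal-Gomory rounding. We determine how far these theorems extend. When $r\ge2$ and $n/r$ exceeds a constant, the worst-case gap after $r$ rounds on $n$-vertex graphs is
$$2-\Theta\left(\frac{\log\log(n/r)}{\log(n/r)}\right)$$
for both vertex cover and max-cut. The analogous formula holds for unique label cover with any fixed number of labels. Thus, for small $\epsilon$ and large $n$, it takes $\epsilon^{\Theta(1/\epsilon)}n$ rounds to remove an $\epsilon$ fraction of the gap. The bound for vertex cover rests on a local-to-global theorem for the fractional chromatic number.

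## 1 Introduction

A cut generating procedure turns a linear relaxation into a sequence of tighter ones. The strength of the procedure on a given problem is measured by how quickly the integrality gap falls along this sequence. Most known results describe only the start of the sequence, by showing that the gap barely moves for some number of rounds. They do not say when it does move, or by how much.

Singh and Talwar [21] proved results of this kind for Chvátal-Gomory (CG) rounding. For every $\epsilon>0$ they found $\gamma>0$ such that $n^\gamma$ rounds leave a gap of $2-\epsilon$ for vertex cover and max-cut, and of $q-\epsilon$ for unique label cover with $q$ labels. In the last problem each edge $uv$ carries a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of the labels. A labeling $\Lambda$ *satisfies* the edge if $\Lambda(v)=\pi_{uv}(\Lambda(u))$, and the goal is to maximize the satisfied weight. In this work we find the trade-off between rounds and gap for all three problems.

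We recall the procedure. The closure $P'$ of a polytope $P$ consists of the points of $P$ that satisfy $a\cdot z\ge b$ for all integral $a,b$ with $\min_{z\in P}a\cdot z>b-1$. Set $P^{(0)}=P$ and $P^{(j)}=(P^{(j-1)})'$. Every $P^{(j)}$ contains the integer hull $P_I$.

### 1.1 Our Contributions and Results

We use the relaxations of [21], with all variables bounded between 0 and 1 (Figures 1–3). Let $\mathrm{gap}(n,r)\ge1$ be the largest integrality gap of $P^{(r)}$ over instances with $n$ vertices and nonnegative weights. Write
$$\lambda(s)=\frac{\ln\ln s}{\ln s}.$$
Below, $c$, $C$ and $s_0$ are positive absolute constants.

**Theorem 1.1** *For vertex cover, if $r\ge1$ and $n\ge s_0r$, then*
$$2-C\lambda(n/r)\le \mathrm{gap}(n,r)\le 2-c\lambda(n/r).$$

**Theorem 1.2** *For max-cut, the same bounds hold if $r\ge2$ and $n\ge s_0r$.*

**Theorem 1.3** *For unique label cover with $q\ge2$ labels there is a number $s_q$ such that, if $r\ge1$ and $n\ge s_qr$, then*
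$$q\,(1-C\lambda(n/r))\le \mathrm{gap}(n,r)\le q\,(1-c\lambda(n/r)).$$

The lower bounds hold with unit weights. Putting $q=2$ for vertex cover and max-cut, we can restate the theorems in terms of rounds.

**Corollary 1.4** *Let $\epsilon>0$ be small enough in terms of $q$, and let $n\ge\epsilon^{-C/\epsilon}$. For each of the three problems, the least $r$ with $\mathrm{gap}(n,r)\le(1-\epsilon)q$ is $\epsilon^{\Theta(1/\epsilon)}n$.*

So the bound $n^\gamma$ of [21] can be raised to $\epsilon^{\Theta(1/\epsilon)}n$ and no further. For vertex cover, $n^{0.99}$ rounds improve on the factor 2 by only a constant times as much as one round does. Matching the factor $2-\Theta(1/\sqrt{\log n})$ of Karakostas's semidefinite program [11] takes $n/2^{\Theta(\sqrt{\log n}\log\log n)}$ rounds.

Our main contribution is the upper bounds, and the hardest one is for vertex cover. Its core is a statement about the fractional chromatic number $\chi_f$.

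**Theorem 1.5** *Let $0<\delta\le10^{-5}$, $s\ge s_0$ and $n\ge s/\delta$. Suppose $G$ has $n$ vertices and every subgraph on at most $n/s$ vertices has $\chi_f\le2+\delta$. Then $\chi_f(G)\le Cs^{C\delta}$. Moreover, some such $G$ has $\chi_f(G)\ge cs^{c\delta}$.*

The idea behind the upper bounds is as follows. Where balls in the graph grow slowly, we cut them out and round them separately. Where they grow quickly, every vertex is close to one of a few centers. A sample of walks between centers is then small enough for $r$ rounds to solve exactly, yet large enough to represent all such walks. For max-cut and unique games this is sufficient. For vertex cover it still leaves a constant fraction of the edges violated. We smooth the solution with a random walk to obtain a vector coloring with error $O(\delta)$, and then round the vectors.

### 1.2 Related Work

Arora, Bollobás, Lovász and Tourlakis [1] used sparse random graphs to obtain graphs with small independence ratio whose subgraphs of small linear size have $\chi_f$ close to 2. Our lower bounds feed such graphs into the scaling argument of Singh and Talwar [21], who noted the connection for vertex cover. We give the proofs to obtain the dependence on $\epsilon$, and claim no new idea there.

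For the Lovász-Schrijver hierarchy, Schoenebeck, Trevisan and Tulsiani [19] showed that the gap $2-\epsilon$ survives $\Omega_\epsilon(n)$ rounds for vertex cover and max-cut. Sherali-Adams behaves differently. There the max-cut gap survives $n^{\gamma(\epsilon)}$ rounds [5], but $n^\alpha$ rounds bound it away from 2 for every fixed $\alpha>0$ [10]. The positive result of [21], on hypergraph matching, was recently improved in [7].

Monien and Speckenmeyer [16] and Bar-Yehuda and Even [3] obtained the factor $2-\Omega(\lambda(n))$ for vertex cover by growing balls. Their argument gives our upper bound when $r\le n^{1-\Omega(1)}$. For $r$ linear in $n$, the only earlier argument we know solves one block of about $r$ vertices exactly, and saves about $r/n$.

We borrow several other ideas. Charikar, Makarychev and Makarychev [6] used sampling to prove local-to-global theorems for metrics. Their setting provides a distance for every pair of points, which our programs lack. Bansal et al. [2] combined degree reduction with Halperin's rounding in an exponential-time algorithm for vertex cover, and Manurangsi and Trevisan [15] improved this using sum-of-squares. Both algorithms get their vectors from a semidefinite program, whereas we must construct them from linear inequalities. Random walks are used to extract spectral information from Sherali-Adams solutions in [17, 10]. The duality with fractional matchings that we use appears in work on fastest mixing chains [18].

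## 2 Integrality Gaps for Vertex Cover

In this section $P$ is the polytope of Figure 1.

$$\min\sum_{v}w_vx_v\qquad\text{s.t.}\qquad x_u+x_v\ge1\quad\forall\,uv\in E,\qquad 0\le x\le1$$

Figure 1: The vertex cover relaxation

### 2.1 The upper bound

We need the fact that inequalities of small norm have small rank. We include the short proof.

**Theorem 2.1 ([8])** *Let $R\subseteq[0,1]^d$ be a rational polytope containing an integer point. An inequality with integral data and coefficient vector $a$ that is valid for $R_I$ is valid for $R^{(d+\|a\|_1)}$.*

**Proof:** After complementing variables, the inequality reads $a\cdot z\le b$ with $a\ge0$ and $b\ge0$. We use induction on $k=\|a\|_1$. The case $b\ge k$ is trivial.

If $b=k-1$, the face of $R$ where $a\cdot z=k$ has no integer point. Such a polytope vanishes after $d$ rounds [4], and taking closures commutes with taking faces [20]. One more round gives the inequality.

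If $b<k-1$, then by induction $R^{(d+k-1)}$ satisfies $a\cdot z-z_i\le b$ whenever $a_i>0$. Adding these with weights $a_i$ gives $a\cdot z\le bk/(k-1)<b+1$, and one more round finishes the proof. □

We will apply this to subinstances. By the definition of the closure, if a coordinate projection maps $P$ into $R$, then it maps $P^{(j)}$ into $R^{(j)}$.

In all our upper bounds, $s$ exceeds a large absolute constant and
$$\frac1{\ln s}\le\delta\le10^{-5},\qquad \rho=\Big\lfloor\frac1{2000\delta}\Big\rfloor,\qquad \beta=(10s^2)^{1/\rho}.\tag{1}$$
Then $50\le\rho\le\ln s$ and $\beta=s^{O(\delta)}$. Since $s^\delta\ge e$, constant factors can be absorbed into $s^{O(\delta)}$.

**Lemma 2.2** *There is an absolute constant $K$ with the following property. Assume (1), and let $G$ be a graph on at most $n$ vertices such that*

1. *every odd cycle has length at least $1/(2\delta)$, and*
2. *for every $a\in\mathbb Z_{\ge0}^V$ with $\|a\|_1\le n/s$, some independent set $I$ has $a(I)\ge(\frac12-\delta)\|a\|_1$.*

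*Then for all weights $w\ge0$, the graph $G$ has an independent set of weight at least $s^{-K\delta}w(V)$.*

We first derive the bound on the gap from this lemma.

**Proof of the upper bound in Theorem 1.1:** Take $s=2n/r$ and $\delta=\lambda(s)/(2K)$. For large $s$, (1) holds and $s^{-K\delta}=(\ln s)^{-1/2}\ge4\delta$. Given $x\in P^{(r)}$, let
$$V_+=\{v:x_v>\tfrac12+\delta\},\qquad V_0=\{v:|x_v-\tfrac12|\le\delta\}.$$

We check the hypotheses of the lemma for $G[V_0]$. After one round, $x$ sums to at least $(k+1)/2$ on an odd cycle of length $k$. Inside $V_0$ this forces $k\ge1/(2\delta)$. Next, let $a\ge0$ be integral and supported on $V_0$, with $\|a\|_1\le n/s=r/2$. Apply Theorem 2.1 to the subgraph induced on its support. That subgraph has a vertex cover of $a$-weight at most $a\cdot x\le(\frac12+\delta)\|a\|_1$, and the complement of this cover is the required independent set.

The lemma gives an independent set $I\subseteq V_0$ with $w(I)\ge4\delta\,w(V_0)$. An edge with one end outside $V_+\cup V_0$ has its other end in $V_+$. Hence $V_+\cup(V_0\setminus I)$ is a vertex cover. Its weight is at most
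$$\frac1{\frac12+\delta}\sum_{V_+}w_vx_v+\frac{1-4\delta}{\frac12-\delta}\sum_{V_0}w_vx_v\le\frac2{1+2\delta}\,w\cdot x.\qquad\square$$

We turn to Lemma 2.2. Normalize so that $w(V)=1$. The following sampling fact will be used several times.

**Lemma 2.3** *Consider at most $e^N$ events in a finite probability space, where $N>0$, and an integer $m\ge60N$. There is a sequence of $m$ sample points such that the probability of each event is at least its frequency in the sequence minus $1/10$.*

**Proof:** Sample independently. By Hoeffding's inequality the conclusion fails with probability at most $e^{N-m/50}<1$. □

The first step bounds the degrees, using the fingerprint argument of Kleitman and Winston [13].

**Lemma 2.4** *$G$ has an induced subgraph of weight at least $1/4$ and maximum degree at most $10s^2$, in which every vertex has weight at least $1/(10n)$.*

**Proof:** Vertices lighter than $1/(10n)$ have total weight at most $1/10$. If $n\le s^2$, it is enough to delete them.

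Suppose $n>s^2$. For each $T\subseteq V$ with $|T|\le n/s^2$, define
$$U_T=V\setminus N(T),\qquad S_T=\{v\in U_T:w(N(v)\cap U_T)\le s^2/n\}.$$
Every independent set $I$ lies in some $S_T$. Indeed, start with $T=\emptyset$, and while some $v\in I$ has $w(N(v)\cap U_T)>s^2/n$, add $v$ to $T$. Each step lowers $w(U_T)$ by more than $s^2/n$, so there are at most $n/s^2$ steps. Since $T\subseteq I$, we have $I\subseteq U_T$ throughout.

There are at most $(es^2)^{n/s^2}$ sets $T$. For large $s$, Lemma 2.3 therefore applies to the events $S_T$, the distribution $w$ and $m=\lfloor n/s\rfloor$. Let $a$ count the occurrences of each vertex in the sample. By hypothesis 2, some independent set contains at least a $\frac12-\delta$ fraction of the sample, and hence so does some $S_T$. Thus $w(S_T)\ge0.35$.

Delete the light vertices from $S_T$. Each remaining vertex has at most $(s^2/n)\cdot10n$ remaining neighbors. □

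The second step removes balls that grow slowly.

**Lemma 2.5** *Either $G$ has an independent set of weight at least $1/(16\beta)$, or the graph of Lemma 2.4 has an induced subgraph $H$ with the following properties. Its weight is at least $1/8$, and it has a set $Z$ of at most $n/s^2$ vertices such that every vertex of $H$ is within distance $2\rho$ of $Z$ in $H$.*

**Proof:** Start from the graph of Lemma 2.4, and let $B(v,j)$ denote balls in the current graph. Suppose $w(B(v,\rho))\le s^2/n$ for some $v$. Since $w_v\ge1/(10n)$, there is $j<\rho$ with
$$w(B(v,j+1))\le\beta\,w(B(v,j)).$$
By hypothesis 1, $B(v,j)$ induces a bipartite graph. Select its heavier side, delete $B(v,j+1)$, and repeat.

The selected vertices are independent and carry at least a $1/(2\beta)$ fraction of the deleted weight. If the deleted weight is at least $1/8$, we are done. Otherwise let $H$ be the graph that remains, and let $Z$ be a maximal set with pairwise distances greater than $2\rho$. The balls of radius $\rho$ around $Z$ are disjoint and each weighs more than $s^2/n$. So $|Z|\le n/s^2$. □

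Assume the second outcome. Let $\nu_v=w_v/w(H)$, and take inner products of functions in $L^2(\nu)$. Call $\mu\in\mathbb R_{\ge0}^{E(H)}$ a *fractional matching* if $\sum_u\mu_{uv}\le\nu_v$ for all $v$. The next lemma is the main step.

**Lemma 2.6** *For every fractional matching $\mu$ there is $h:V(H)\to[-1,1]$ with*
$$\|h\|^2\ge\frac12\qquad\text{and}\qquad\sum_{uv\in E(H)}\mu_{uv}\,(h(u)+h(v))^2\le\frac1\rho.$$

**Proof:** Consider the Markov chain that moves from $v$ to a neighbor $u$ with probability $\mu_{uv}/(2\nu_v)$, and otherwise stays at $v$. It is reversible with respect to $\nu$. Let $A$ be its transition operator with a minus sign on every move:
$$(Af)(v)=f(v)-\sum_u\frac{\mu_{uv}}{2\nu_v}\,(f(v)+f(u)).$$
Then $A$ is self-adjoint and does not increase the maximum norm. Moreover,
$$\langle f,f-Af\rangle=\frac12\sum_{uv\in E(H)}\mu_{uv}(f(u)+f(v))^2.\tag{2}$$
The right side lies between $0$ and $\|f\|^2$, so the spectrum of $A$ lies in $[0,1]$.

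For each $v$, fix a path $Q_v$ of length $|Q_v|\le2\rho$ to a vertex $z(v)\in Z$. For $\sigma\in\{\pm1\}^Z$, define
$$f_\sigma(v)=(-1)^{|Q_v|}\sigma(z(v)).$$
Run the chain for $2\rho$ steps from $v_0\sim\nu$. Let $W$ be the walk that follows $Q_{v_0}$ from $z(v_0)$ to $v_0$, then the moves of the chain, and then $Q_{v_{2\rho}}$. Its length $|W|$ is at most $6\rho$. Say that $W$ *agrees* with $\sigma$ if the product of $\sigma$ at its two ends equals $(-1)^{|W|}$. By the definition of $A$,
$$\langle f_\sigma,A^{2\rho}f_\sigma\rangle=2\Pr[W\text{ agrees with }\sigma]-1.\tag{3}$$

Apply Lemma 2.3 to these $2^{|Z|}$ events with $m=60|Z|$. Let $M\le6\rho m$ be the total number of edge traversals in the sampled walks, and let $a_v$ be the number of traversals incident with $v$. Then
$$\|a\|_1=2M\le720\rho n/s^2\le n/s.$$
By hypothesis 2, some independent set $I$ has $a(I)\ge(1-2\delta)M$. No edge has both ends in $I$. Hence all but at most $2\delta M\le m/100$ traversals have exactly one end in $I$.

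Let $\sigma$ be $+1$ on $Z\cap I$ and $-1$ on the rest of $Z$. At least 99% of the sampled walks alternate between $I$ and its complement, and these agree with $\sigma$. So the probability in (3) is at least $0.89$.

Set $h=A^\rho f_\sigma$. Then $|h|\le1$, and (3) gives $\|h\|^2\ge1/2$. Since $\|f_\sigma\|=1$, (2) gives
$$\sum_{uv\in E(H)}\mu_{uv}(h(u)+h(v))^2\le2\max_{0\le\theta\le1}\theta^{2\rho}(1-\theta)\le\frac1\rho.\qquad\square$$

**Proof of Lemma 2.2:** We first find vectors that work for all $\mu$ at once. Let $\mathcal M$ be the convex hull of the matrices $hh^T$ with $|h|\le1$ and $\|h\|^2\ge1/2$. Both $\mathcal M$ and the set of fractional matchings are compact and convex. The sum in Lemma 2.6 is bilinear in $hh^T$ and $\mu$. The minimax theorem therefore gives a single matrix in $\mathcal M$ for which the sum is at most $1/\rho$ for every $\mu$.

Write this matrix as the Gram matrix of vectors $g_v$. Then $|g_v|\le1$ and
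$$\sum_v\nu_v|g_v|^2\ge\frac12,\qquad \max_\mu\sum_{uv\in E(H)}\mu_{uv}|g_u+g_v|^2\le\frac1\rho.$$
By linear programming duality there are numbers $\phi_v\ge0$ with $\sum_v\nu_v\phi_v\le1/\rho$ such that $|g_u+g_v|^2\le\phi_u+\phi_v$ on every edge.

The vertices with $|g_v|^2\ge1/4$ have $\nu$-measure at least $1/3$, and those with $\phi_v>6/\rho$ have measure at most $1/6$. So the set $U$ of vertices with $|g_v|^2\ge1/4$ and $\phi_v\le6/\rho$ has $w(U)\ge1/48$. Put $\hat g_v=g_v/|g_v|$ for $v\in U$. Every edge inside $U$ satisfies
$$|\hat g_u+\hat g_v|^2\le\frac{|g_u+g_v|^2}{|g_u||g_v|}\le\frac{48}\rho.$$

We finish with the threshold rounding of [12, 9]. Let $X_v$ be the inner product of $\hat g_v$ with a standard Gaussian vector, and let $\tau=\sqrt{96\ln(20s^2)/\rho}$. Select $v\in U$ if $X_v>\tau$ and no neighbor $u\in U$ has $X_u>\tau$. The selected set is independent.

For a neighbor $u\in U$ of $v$, write $X_u=(\hat g_u\cdot\hat g_v)X_v+Y$. The coefficient of $X_v$ is negative, and $Y$ is a centered Gaussian, independent of $X_v$, of variance at most $48/\rho$. Thus
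$$\Pr[X_u>\tau\mid X_v>\tau]\le e^{-\tau^2\rho/96}=\frac1{20s^2}.$$
There are at most $10s^2$ neighbors, so $v$ is selected with probability at least
$$\tfrac12\Pr[X_v>\tau]\ge e^{-\tau^2}/14=s^{-O(\delta)}.$$
Both outcomes of Lemma 2.5 therefore give an independent set of weight $s^{-O(\delta)}$. □

### 2.2 The lower bound

The following graphs, which follow [1], serve for all three problems. We write $C_L$ for the cycle of length $L$.

**Lemma 2.7** *There is a constant $\kappa_0$ with the following property. Let $L\ge3$ be odd, $q\ge2$, $\kappa\ge\max(\kappa_0,6q)$ and $n\ge\kappa^{36L}$. Then there is an $n$-vertex graph, with a permutation of $q$ labels on each edge, such that:*

*(a) every independent set has at most $2n/\kappa$ vertices;*

*(b) every cut contains at most a $(1+4/\kappa)/2$ fraction of the edges, and every labeling satisfies at most a $(1+4/\kappa)/q$ fraction;*

*(c) every subgraph $F$ on at most $n\kappa^{-36L}$ vertices has a homomorphism to $C_L$, and there is a random forest in $F$ that omits each edge of $F$ with probability at most $1/L$.*

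**Proof:** Let $d=\kappa^4$. Take $G(n,d/n)$ with independent uniform permutations. When $\kappa_0$ is large, each of the following holds with probability at least $0.9$.

- There are at least $(1-1/\kappa)dn/2$ edges, by the Chernoff bound.
- No labeling satisfies more than $(1+1/\kappa)dn/(2q)$ edges, and no cut contains more than $(1+1/\kappa)dn/4$. For each labeling or cut, the failure probability is at most $e^{-\kappa^2n/(6q)}\le e^{-\kappa n}$.
- No set of $\lceil n/\kappa\rceil$ vertices is independent. The failure probability is at most $2^ne^{-\kappa^2n/4}$.
- At most $10d^L\le n/\kappa$ edges lie on cycles of length at most $L$. Their expected number is at most $d^L$.
- For $1\le v\le nd^{-9L}$, every set of $v$ vertices spans fewer than $(1+\frac1{3L})v$ edges. For each $v$ the failure probability is at most
$$\Big(\frac{en}v\Big)^v\Big(\frac{edv}{2n}\Big)^{(1+1/(3L))v}\le\Big(6d^2(v/n)^{1/(3L)}\Big)^v\le(6/d)^v.$$

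Fix a graph with all five properties and delete the edges on cycles of length at most $L$. Then (a) and (b) hold.

For (c), call a path with $L$ edges a *thread* of $F$ if its inner vertices have degree two in $F$. We claim that a nonempty $F$ of minimum degree at least two has a thread. This is clear if some component is a cycle, since the girth exceeds $L$. Otherwise split the edges into segments at the vertices of degree at least three. If $F$ has $v$ vertices and $f$ edges, the number of segments is at most $3(f-v)<v/L\le f/L$. So some segment has more than $L$ edges.

Now use induction on the size of $F$. Remove a vertex of degree at most one, or else the interior of a thread. In the first case both the homomorphism and the forest extend trivially. In the second case the homomorphism extends because any two vertices of $C_L$, equal or not, are joined by a walk of length exactly $L$. To extend the forest, add all edges of the thread except a uniformly random one. □

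The next lemma is the scaling argument of [21]. It needs no consistency between the local solutions.

**Lemma 2.8** *Let $P$ be a polytope in the unit cube with coordinates $(\xi,y)$. Fix a vector $y^*$ and numbers $\xi^*\ge0$ and $t>0$, and put*
$$D_j=\{(\xi,y^*):\ \xi^*+j/t\le\xi_i\le1\text{ for all }i\}.$$
*Suppose that $D_0\subseteq P$. Suppose also that for every set $S$ of fewer than $t$ indices, $P_I$ contains a point $(\xi,y^*)$ with $\xi_i\le\xi^*$ on $S$ and $\xi_i=1$ off $S$. Then $D_j\subseteq P^{(j)}$ for all $j$.*

**Proof:** We use induction on $j$. Let $z\in D_j\subseteq D_{j-1}\subseteq P^{(j-1)}$, and let $a\cdot\xi+a'\cdot y\ge b$ be a CG cut for $P^{(j-1)}$. Put $S=\{i:a_i>0\}$.

If $|S|<t$, the point given for $S$ satisfies the cut, and the left side is at least as large at $z$.

If $|S|\ge t$, lower the coordinates of $z$ in $S$ by $1/t$. The new point lies in $D_{j-1}$, so the left side there exceeds $b-1$. At $z$ it is larger by at least one. □

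Given $n$ and $r$, let $L$ be the largest odd integer with $L^{37L}\le n/r$. Then $1/L=\Theta(\lambda(n/r))$. If $n/r$ is large in terms of $q$, Lemma 2.7 applies with $\kappa=L$. We set
$$t=\tfrac12nL^{-36L},\qquad\text{so that}\qquad \frac rt\le\frac1{qL}.\tag{4}$$

**Proof of the lower bound in Theorem 1.1:** Take this graph with $q=2$. We apply Lemma 2.8 with $\xi=x$, no $y$ variables, and $\xi^*=(L+1)/(2L)$. Clearly $D_0\subseteq P$.

Given $S$, map $G[S]$ to $C_L$. Pull back a random rotation of a minimum vertex cover of $C_L$, and add all vertices outside $S$. The expectation of this cover is the required point of $P_I$.

By (4), $P^{(r)}$ contains a point of cost at most $(1+2/L)n/2$. Every vertex cover has at least $(1-2/L)n$ vertices. So the gap is at least $2(1-4/L)$. □

## 3 Integrality Gaps for Max-Cut and Unique Games

We regard max-cut as unique label cover with $q=2$ in which every permutation swaps the labels. The two relaxations differ, and are shown in Figures 2 and 3. The second goes back to Gupta and Talwar [22]. In it each edge is taken in both directions, and the objective averages the two.

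$$\begin{array}{ll}\max\ \sum_e w_ex_e&\\ x_{uv}\le y_u+y_v,\quad x_{uv}\le2-y_u-y_v&\forall\,uv\in E\\ 0\le x,y\le1&\end{array}$$

Figure 2: The max-cut relaxation

$$\begin{array}{ll}\max\ \sum_{uv\in E}w_{uv}\Big(1-\frac12\sum_i\big(x(uv,i)+x(vu,i)\big)\Big)&\\ x(uv,i)\ge y(u,i)-y(v,\pi_{uv}(i))&\forall\text{ directed edges }uv,\ \forall i\\ \sum_iy(u,i)=1&\forall u\\ \sum_{j=1}^kx(v_{j-1}v_j,i_{j-1})\ge y(v_0,i_0)&\forall\text{ inconsistent labeled cycles}\\ 0\le x,y\le1&\end{array}$$

Figure 3: The unique label cover relaxation

An *inconsistent labeled cycle* is a cycle $v_0,\dots,v_k=v_0$ with labels $i_j=\pi_{v_{j-1}v_j}(i_{j-1})$ such that $i_k\ne i_0$.

### 3.1 The upper bounds

Normalize the total edge weight to one. Let $r\le n$, with $r\ge2$ for max-cut, and put $s=6qn/r$.

**Lemma 3.1** *There is an absolute constant $K$ with the following property. Under (1), if $P^{(r)}$ has a point of value at least $1-\delta$, then some labeling satisfies weight at least*
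$$\frac{1-40\delta}q+s^{-K\delta}.$$

**Proof of the upper bounds in Theorems 1.2 and 1.3:** Take $\delta=\lambda(s)/(2K)$. For large $s$, (1) holds and $s^{-K\delta}\ge42\delta$. The fractional optimum is at most 1, and a random labeling satisfies expected weight $1/q$.

If the fractional optimum is below $1-\delta$, the gap is at most $q(1-\delta)$. Otherwise Lemma 3.1 bounds the gap by $q/(1+2\delta)\le q(1-\delta)$. Finally, $\lambda(s)\ge\lambda(n/r)/2$ once $n/r\ge6q$. □

To prove the lemma, fix a point of $P^{(r)}$. Define the *cost* of an edge by $\ell_e=1-x_e$ for max-cut, and by $\ell_{uv}=\sum_i(x(uv,i)+x(vu,i))$ for unique label cover. We need two properties of these costs.

**Lemma 3.2** *(a) For every $a\in\mathbb Z_{\ge0}^E$ with $\|a\|_1\le n/s$, there is a labeling whose violated edges have $a$-weight at most $a\cdot\ell$.*

*(b) Every rooted tree in $G$ has a random labeling with the following property. An edge $uv$ of $G$ with both ends in the tree is violated with probability at most $\ell_{uv}$ plus the costs of the tree paths from the root to $u$ and to $v$.*

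**Proof:** (a) The subinstance formed by the support of $a$ has at most $4q\|a\|_1$ variables. The coefficient vector of $a\cdot\ell$ has 1-norm at most $2q\|a\|_1$. Each integer point defines a labeling, and has $\ell_e\ge1$ on the edges this labeling violates. Since $6q\|a\|_1\le r$, Theorem 2.1 gives the claim.

(b) We choose a label at the root $z$ and propagate it so that all tree edges are satisfied.

For unique label cover, choose label $i$ with probability $y(z,i)$. A non-tree edge $uv$ closes a cycle through the least common ancestor $v_0$ of $u$ and $v$. It is violated exactly when the label $i_0$ that arrives at $v_0$ makes this cycle inconsistent. In that case, add the edge constraints along the path from $z$ to $v_0$ to the cycle constraint for $i_0$. This bounds $y(z,i)$ by a sum containing one $x$ variable for each edge of the path and the cycle. Different root labels use different variables, so summing over the violating labels $i$ proves the claim.

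For max-cut, a violated edge closes an odd cycle $O$, so it is enough to show that $\ell(O)\ge1$. Let $k=|O|$. Sum each of the valid inequalities $2x_{uv}\le1+y_u+y_v$ and $2x_{uv}\le3-y_u-y_v$ around $O$, halve, and round. This shows that $P'$ satisfies
$$x(O)-y(O)\le\frac{k-1}2,\qquad x(O)+y(O)\le\frac{3k-1}2.$$
Hence $x(O)\le k-\frac12$ on $P'$, and $x(O)\le k-1$ on $P^{(2)}$. □

**Proof of Lemma 3.1:** We have $w\cdot\ell\le2\delta$. Call an edge *short* if $\ell_e\le20\delta$, and *good* if $\ell_e\le1/20$. Every short edge is good. The short edges have weight at least $0.9$, and the good edges have weight at least $1-40\delta$. Any $\rho$ short edges have total cost at most $1/100$.

*Forming clusters.* Let $H$ start as the graph of short edges. Let $b_j(v)$ be the weight of the edges of $H$ that meet the ball $B(v,j)$ in $H$. Repeat the following as long as possible.

1. If some $v$ has $b_0(v)<1/(10n)$, delete $v$.
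2. Otherwise, if some $v$ has $b_\rho(v)\le s^2/n$, choose $j<\rho$ with $b_{j+1}(v)\le\beta b_j(v)$. Make $B(v,j+1)$ a cluster and delete it.

The vertices left at the end, if any, form one last cluster. Rule 1 removes total edge weight at most $0.1$. Rule 2 removes weight $b_{j+1}(v)$, of which at least $b_j(v)$ lies inside the new cluster. So the total weight $\omega$ of good edges lying inside clusters is at least $0.8/\beta$.

*Labeling a cluster.* We claim that each cluster has a labeling that satisfies at least $3/4$ of the weight of the good edges inside it. For a ball, apply Lemma 3.2(b) to its breadth-first tree. Each good edge is violated with probability at most $2/100+1/20$.

For the last cluster, let $Z$ be a maximal set with pairwise distances greater than $2\rho+1$ in the final graph $H$. The edge sets counted by $b_\rho(z)$ for $z\in Z$ are disjoint, so $|Z|\le n/s^2$. Join each vertex $v$ to $Z$ by a path $Q_v$ of at most $2\rho+1$ short edges. A labeling $\sigma$ of $Z$ then determines a label for each $v$, by propagation along $Q_v$. Call the resulting labeling $\Lambda_\sigma$.

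Draw a good edge inside the cluster with probability proportional to its weight. Apply Lemma 2.3, with $m=\lceil60|Z|\ln q\rceil$, to the $q^{|Z|}$ events that $\Lambda_\sigma$ satisfies this edge. To each sampled edge $uv$ associate the walk formed by $Q_u$, $uv$ and $Q_v$. This walk has at most $5\rho$ edges and cost at most $1/10$. Let $a$ count the edge traversals in all these walks. Since $q\le s$ and $s$ is large,
$$\|a\|_1\le5\rho m\le310(\ln s)^2n/s^2\le n/s.$$

By Lemma 3.2(a), some labeling $\Lambda$ violates at most $m/10$ traversals. So it satisfies every edge on at least $9/10$ of the walks. Let $\sigma$ be its restriction to $Z$. For each such walk, $\Lambda_\sigma$ agrees with $\Lambda$ at $u$ and $v$, and hence satisfies $uv$. By the choice of the sample, $\Lambda_\sigma$ satisfies at least $8/10$ of the good weight inside the cluster. This proves the claim.

*Combining the clusters.* Independently for each cluster, use its labeling with probability $p=\omega/4$. Give all other vertices independent uniform labels.

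A good edge that is not inside a cluster has a uniformly labeled end with probability at least $1-p^2$. It is therefore satisfied with probability at least $(1-p^2)/q$. The good edges inside clusters contribute at least $\omega(\frac34p+\frac{1-p}q)$ in expectation. Since $q\ge2$, the expected satisfied weight is at least
$$\frac{1-40\delta}q-\frac{p^2}2+\frac{p\,\omega}4=\frac{1-40\delta}q+\frac{\omega^2}{32}.$$
As $\omega\ge0.8/\beta$, the last term is at least $s^{-O(\delta)}$. □

### 3.2 The lower bounds

**Proof of the lower bounds in Theorems 1.2 and 1.3:** Take the graph of Lemma 2.7 with $\kappa=L$, where $L$ and $t$ are as in (4). We apply Lemma 2.8 with every entry of $y^*$ equal to $1/q$. For max-cut, put $\xi=1-x$ and $\xi^*=1/L$; this change of variables commutes with the closure. For unique label cover, put $\xi=x$ and $\xi^*=1/(qL)$. In both cases $D_0\subseteq P$. In particular, the cycle constraints hold because every cycle is longer than $L$.

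A set $S$ of fewer than $t$ indices involves a set $F$ of edges on fewer than $2t$ vertices. Draw a forest in $F$ from Lemma 2.7(c), and regard all other vertices as one-vertex trees. Give the root of each tree a uniform label and propagate it. For every fixed forest, each vertex receives a uniform label.

Let $y$ encode this labeling, and set $\xi=1$ off $S$. On $S$, proceed as follows. For max-cut, let $\xi_e$ indicate that $e$ is omitted from the forest. For unique label cover, let $\xi(uv,i)$ indicate that $uv$ is omitted and $u$ has label $i$. This gives an integer point of $P$, and its expectation is the point that Lemma 2.8 requires.

By (4), $P^{(r)}$ contains a point of value at least $(1-2/L)|E|$ in both cases. By Lemma 2.7(b), the integral optimum is at most $(1+4/L)|E|/q$. So the gap is at least $q(1-6/L)$. □

## 4 Other Results

**Proof of Corollary 1.4:** The gap does not increase with $r$. For fixed $a>0$ we have $\lambda(\epsilon^{-a/\epsilon})=(1+o(1))\epsilon/a$ as $\epsilon\to0$. Apply Theorems 1.1–1.3 with $r=\lfloor\epsilon^{a/\epsilon}n\rfloor$. A large constant $a$ gives a gap above $(1-\epsilon)q$, and a small constant $a$ gives a gap below it. If the constant in the assumption on $n$ is large enough, then $r\ge2$ in both cases. □

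**Proof of Theorem 1.5:** Recall that $\chi_f(G)$ is the largest ratio, over nonnegative weights $w$, of $w(V)$ to the maximum weight of an independent set. So the local assumption implies hypothesis 2 of Lemma 2.2. It also implies hypothesis 1, because an odd cycle of length $k<1/(2\delta)\le n/s$ has $\chi_f=2+2/(k-1)>2+\delta$. Applying the lemma with $\max(\delta,1/\ln s)$ in place of $\delta$ gives $\chi_f(G)\le e^Ks^{K\delta}$.

For the example, let $L$ be the least odd integer with $L\ge1+2/\delta$, and let $\kappa=s^{1/(36L)}\ge s^{\delta/108}$. If $\kappa\ge\max(\kappa_0,12)$, take the graph of Lemma 2.7 with $q=2$. Its subgraphs on at most $n/s$ vertices have $\chi_f\le\chi_f(C_L)\le2+\delta$, while the whole graph has $\chi_f\ge\kappa/2$. Otherwise $s^\delta$ is bounded by a constant, and the edgeless graph suffices. □

Our upper bound for vertex cover used only the odd cycle inequalities and valid inequalities on at most $r$ vertices. Both families hold after $r$ rounds of Lovász-Schrijver [14]. So the same upper bound holds for that hierarchy, and the $\Omega_\epsilon(n)$ rounds proved for vertex cover in [19] cannot be raised beyond $\epsilon^{\Omega(1/\epsilon)}n$.

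## 5 Open Problems

We have not determined the constants in front of $\lambda(n/r)$, and we do not know whether sparse random graphs attain the best ones. Our upper bounds rely on propagating labels along paths, so they do not cover the $k$-CSP relaxation of [21]. It would also be interesting to find the corresponding trade-off for minimizing the number of violated edges, where $\Theta(\log(n/r))$ is the natural guess.
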